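\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Learning a social choice through unused actions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Actions that are not used in the long run can decide which outcome is learnt. We determine how far a planner who does not know the players' preferences can exploit this. There are finitely many alternatives and finitely many possible preference profiles, utilities are quasi-linear, and the planner fixes one finite mechanism, which may use lotteries and transfers.

With three or more players, \emph{every} social choice function is obtained exactly, as the limit of all interior solutions of the replicator dynamics. The side payments are balanced, arbitrarily small and zero in the limit, and the probability of a wrong outcome has finite integral over time. If the same mechanism is played repeatedly with exponential weights (step sizes at most one), then almost surely the outcome is wrong in only finitely many rounds.

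With two players, the functions that can be obtained under replicator dynamics are exactly the Maskin monotonic ones. For any number of players, Maskin monotonicity characterizes the functions that can be obtained with exponential convergence from an open set of initial conditions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A planner who wants players to coordinate on a good outcome rarely knows which outcome is the good one. Take a couple choosing between Football and the Opera, with the values in Table~\ref{tb:values}. The Opera is efficient in both states. To split the gain equally, player 2 should pay player 1 the amount $4$ in the low state and $6$ in the high state.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|}
 & Football & Opera \\ \hline
low state & $10$, $7$ & $7$, $12$ \\ \hline
high state & $10$, $7$ & $7$, $16$ \\ \hline
\end{tabular}
\caption{A Battle of the Sexes with unknown stakes. Each entry lists the value of the joint outing to players 1 and 2.}\label{tb:values}
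\end{table}

Can the planner, without knowing the state, write down one game in which learning always leads to the fair outcome? For replicator dynamics we show that the answer is no. We also show that it becomes yes once a third player joins, even one who knows nothing and is indifferent between the alternatives.

Our starting point is the article of Castro \cite{Castro}. There a $2\times2$ coordination game is enlarged by one action for one player. The new action disappears in the long run, but it steers all interior solutions of the replicator dynamics to a chosen equilibrium. Static counterparts are due to von Schemde and von Stengel \cite{vSvS} and Govindan {\em et al.} \cite{GLP}, who make an equilibrium unique by adding inferior replies. In all of these the new payoffs are tailored to a known game and a known target.

When preferences are unknown, the problem is one of {\em implementation}. Maskin \cite{Maskin} shows that Nash implementation requires a monotonicity condition, which the fair rule above violates. The use of additional messages to remove bad equilibria is familiar in this theory, see Mookherjee and Reichelstein \cite{MR}. Monotonicity can be avoided by settling for an approximation of the desired outcome, as in Abreu and Matsushima \cite{AM92}, or by assuming that weakly dominated actions are discarded, as in Abreu and Matsushima \cite{AM94} and Sj\"ostr\"om \cite{Sjo}.

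Replicator dynamics do eliminate iteratively strictly dominated actions (Samuelson and Zhang \cite{SZ}). They therefore support the approximate result of \cite{AM92}, and the exact result of Chen {\em et al.} \cite{CKSX21}, which needs a condition stronger than Maskin's. They need not eliminate weakly dominated actions. Cabrales and Ponti \cite{CP} show that in Sj\"ostr\"om's mechanism interior solutions can converge to undesired equilibria, although best-reply dynamics reach the desired one. Ponti \cite{Ponti} obtains a positive result for the particular case of King Solomon's dilemma.

Other studies of learning in mechanisms lead back to monotonicity. Cabrales \cite{Cab} finds that the canonical Nash mechanism is stable under adaptive dynamics, whereas mechanisms based on refinements are not. Cabrales and Serrano \cite{CS} prove that a variant of Maskin's condition is necessary for stable implementation under better-response dynamics. With lotteries and transfers, Maskin monotonicity characterizes implementation in mixed Nash equilibria (Chen {\em et al.} \cite{CKSX22}) and in correlated equilibria, which regret matching approaches (Banerjee {\em et al.} \cite{BCS}).

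\bigbreak

This article characterizes exact implementation under replicator dynamics in finite quasi-linear environments with lotteries and transfers. With at least three players there is no restriction on the social choice function (Theorem~\ref{th:three}). With two players Maskin monotonicity is necessary and sufficient. For any number of players, it is the condition for fast convergence to be possible (Theorem~\ref{th:two}).

For the first result we begin with a coordination game that has one convention for each state. We then let the players raise {\em flags}. Raising a flag alone costs nothing, so every false convention remains a Nash equilibrium. The flags come in groups of three, and each flag encourages the next one and discourages the previous one. As a result all flags die out, but so slowly that the cumulative use of each is infinite. Replicator dynamics respond to cumulative payoffs, so the vanishing flags provide unbounded incentives, which we use to reveal the true state. A flag distorts the choice of alternative only when it meets another flag, and the cumulative probability of such meetings is finite.

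Several ingredients are borrowed. The lotteries that reward a truthful report and the fine for the first deviant announcement come from \cite{AM92,AM94}. The cyclic interaction resembles that of May and Leonard \cite{ML} and the known three-player games without a quasi-strict equilibrium (see van Damme \cite{vD}). The negative result for two players rests on a theorem of Norde \cite{Norde}, and our mechanism for monotonic functions adapts that of \cite{CKSX22}. What is new is the use of slowly vanishing actions to elicit preferences, and the characterization that results.

Section~\ref{sec:game} describes the model and builds the game. Section~\ref{sec:learning} contains the two theorems and examples, and Section~\ref{sec:end} discusses their scope. Supporting arguments are in the appendices.

\section{A coordination game with new actions}\label{sec:game}

There are $n\geq2$ players, numbered modulo $n$, and a finite set $A$ of alternatives. An {\em outcome} $y=(\ell,\tau)\in Y=\Delta(A)\times\mathbb R^n$ consists of a lottery and a vector of transfers. A {\em type} of player $i$ is a vector $\theta_i\in\mathbb R^A$, normalized by adding a constant so that its coordinates sum to zero. A {\em state} is a profile $\theta$ of types, and utilities are
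$$
u_i(y,\theta)=\theta_i\cdot\ell+\tau_i .
$$
The set $\Theta$ of possible states is finite, and $\Theta_i$ is the set of types of player $i$ that occur in it. A {\em social choice function} is any map $f:\Theta\to Y$. It is {\em Maskin monotonic} if $f(\theta)=f(s)$ whenever the states $s,\theta$ satisfy
\begin{equation}\label{eq:maskin}
u_i(y,s)\leq u_i(f(s),s)\ \Longrightarrow\ u_i(y,\theta)\leq u_i(f(s),\theta)\qquad\text{for all $i$ and $y$.}
\end{equation}

A {\em mechanism} consists of finite action sets $M_i$ and a map $G:M=\prod_iM_i\to Y$. It depends neither on the state nor on time. At state $\theta$ it defines a game with payoffs $U_i(m)=u_i(G(m),\theta)$. For a profile $x$ of mixed actions and $E\subset M$, let $x(E)$ be the probability of $E$ under the product distribution. The profile is {\em interior} if every action has positive probability. The replicator dynamics with speeds $\lambda_i>0$ are
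\begin{equation}\label{eq:rep}
\dot x_i(m_i)=\lambda_i\,x_i(m_i)\,\big[U_i(m_i,x_{-i})-U_i(x)\big].
\end{equation}
The mechanism {\em implements} $f$ if, at every state $\theta$, the mean outcome $\sum_mx(m)G(m)$ converges to $f(\theta)$ along every interior solution of \eqref{eq:rep}. Our positive results give more, since they show that the {\em error}
$$
e(t)=x\big(\{m:\ G(m)\neq f(\theta)\}\big)
$$
tends to zero.

We also consider {\em exponential weights}, a discrete and random version of \eqref{eq:rep}. In round $t=0,1,\dots$ the players independently draw a profile $m^t$ from $x(t)$, and then set
\begin{equation}\label{eq:ew}
x_i(m_i,t+1)\ \propto\ x_i(m_i,t)\,\exp\big(\lambda_iU_i(m_i,m^t_{-i})\big).
\end{equation}
In neither process does a player need to know the types of the others.

Let $\bar\ell$ be the uniform lottery. Fix $\kappa>0$ so small that $\ell(r)=\bar\ell+\kappa r$ is a lottery for every type $r$, and give this lottery the price $p(r)=\kappa|r|^2/2$. Then
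\begin{equation}\label{eq:score}
\theta_i\cdot\ell(r)-p(r)=\frac\kappa2\big(|\theta_i|^2-|\theta_i-r|^2\big),
\end{equation}
which has its unique maximum at $r=\theta_i$.

For the rest of this section let $n\geq3$, and fix $f$ and $\varepsilon>0$. Choose $D>0$ with $|\theta_i\cdot(\ell-\ell')|+|\tau_i-\tau_i'|\leq D$ for all $i$, all $\theta_i\in\Theta_i$, all lotteries $\ell,\ell'$, and all transfer vectors $\tau,\tau'$ prescribed by $f$. In particular $p(r)\leq D/2$. Set
$$
\beta=\min\Big\{1,\frac\varepsilon3\Big\},\qquad \gamma=\frac\beta5,\qquad \alpha=\frac{\beta}{1600},\qquad \delta=\min\Big\{\frac1n,\frac{\alpha}{2D}\Big\},
$$
and take an integer $K>D/\gamma$.

\paragraph{The coordination game:}
For each $i$, player $i+1$ makes a {\em guess} $g_i\in\Theta_i$ and player $i+2$ makes a {\em copy} $c_i\in\Theta_i$. Each player also submits a list of $K$ {\em announcements}, which are elements of $\Theta$. All choices are simultaneous. Let $s^k$ be the state announced in position $k$ by at least $n-1$ players, or a fixed default state if there is none. The outcome is $\frac1K\sum_kf(s^k)$, whose lottery we call $L$, together with the following side payments.
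\begin{itemize}
\item[(P1)] If $c_i\neq g_i$, then player $i+2$ pays $\beta$ to player $i$.
\item[(P2)] An announcement is {\em deviant} if it differs from $(c_1,\dots,c_n)$. A player is fined $\gamma/K$ for each deviant announcement. Those who are deviant in the first position at which anyone is deviant are each fined a further $\gamma$. Every fine is shared equally among the other $n-1$ players.
\end{itemize}
The {\em convention} $m^*(s)$, for $s\in\Theta$, is the profile in which $g_i=c_i=s_i$ for all $i$ and all announcements are $s$. Its outcome is $f(s)$.

\paragraph{The new actions:}
{\em Committee} $i$ consists of players $i$, $i+1$, $i+2$, who occupy {\em seats} $0$, $1$, $2$. Seats are numbered modulo $3$. Each seat has a flag that its occupant may raise. Raising flag $0$ requires player $i$ to attach a {\em report} $r_i\in\Theta_i$. A player sits on three committees, so an action now consists of an old action and a decision on each of three flags. The old actions are those with no flag up. The following rules apply in committee $i$.
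\begin{itemize}
\item[(P3)] If flags $j$ and $j+1$ are both up, then seat $j$ pays $6\alpha$, seat $j+1$ receives $2\alpha$, and seat $j+2$ receives $4\alpha$.
\item[(P4)] If flags $0$ and $1$ are both up, then $\delta(\ell(r_i)-L)$ is added to the lottery, and seat $0$ pays $\delta p(r_i)$ to seat $2$.
\item[(P5)] If flag $0$ is up and $g_i\neq r_i$, then seat $1$ pays $\beta$ to seat $2$.
\end{itemize}
Since $n\delta\leq1$, the result of (P4) is a lottery, in which $L$ has a weight in $[0,1]$. The side payments sum to zero. The net side payment of a player is at most $2\beta+2\gamma+21\alpha<\varepsilon$ in absolute value.

What a player receives under (P1), (P4) and (P5), and the amount $4\alpha$ in (P3), depend only on the actions of the other players. These receipts balance the budget and do not affect incentives.

Every convention $m^*(s)$, with all flags down, is a Nash equilibrium at every state. Indeed, a single player can neither change any $s^k$ nor raise two flags in one committee, and changing a copy costs $\beta$ and brings in at most $2\gamma$.

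\subsection{Dynamics of the new actions}

Fix a state $\theta$ and an interior initial condition. A report, guess, copy or announcement is {\em true} if it agrees with $\theta$, and {\em false} otherwise.

We treat \eqref{eq:rep} and \eqref{eq:ew} together. A nonnegative function of time is {\em summable} if its integral, or its sum in the discrete case, is finite. For $E\subset M$ let $T(E)=T(E,t)$ be the integral of $x(E)$ up to time $t$, or its sum over the rounds before $t$. Under \eqref{eq:rep} put $N(E)=T(E)$. Under \eqref{eq:ew} let $N(E)$ be the number of rounds before $t$ in which $E$ occurred. In both cases
\begin{equation}\label{eq:ratio}
\log\frac{x_i(m_i)}{x_i(m_i')}=\mathrm{const}+\lambda_i\sum_{\tilde m\in M}N(\{\tilde m\})\big[U_i(m_i,\tilde m_{-i})-U_i(m_i',\tilde m_{-i})\big].
\end{equation}
Moreover, for every $E$,
\begin{equation}\label{eq:levy}
\text{$N(E)$ and $T(E)$ are both bounded, or both diverge with ratio tending to $1$.}
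\end{equation}
Under \eqref{eq:ew} this holds almost surely, by L\'evy's extension of the Borel--Cantelli lemmas \cite[Theorem 12.15]{Wil}, and we work on a sample path where it holds. Finally, comparison with $\int_0^\infty \exp(-\eta T)\,dT$ shows that
\begin{equation}\label{eq:sum}
x(E)\exp(-\eta T(E))\ \text{ is summable for every $\eta>0$.}
\end{equation}
Below, $C$ and $\eta$ denote positive constants that may change from line to line. They may depend on the solution or sample path, but not on time.

The first lemma is the usual elimination argument (compare \cite{SZ}) and holds in any finite game.

\begin{lemma}\label{lem:elim}
Let $E$ be a set of profiles of the opponents of player $i$ whose probability tends to zero. If some mixed action earns strictly more than $m_i$ against every profile outside $E$, then $x_i(m_i)\to0$ exponentially.
\end{lemma}

\begin{proof}
By \eqref{eq:levy}, $N(E)=o(t)$. Average \eqref{eq:ratio} over $m_i'$ with the weights of the mixed action. Since $\log x_i(m_i')\leq0$, we obtain $\log x_i(m_i)\leq C-\eta t$.
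\end{proof}

Now fix a committee $i$. Let $z_j$ be the probability that flag $j$ is up, let $T_j$ and $N_j$ be the corresponding cumulative quantities, and let $\mu_j$ be the speed of the player in seat $j$. Raising flag $j$, with everything else unchanged, adds
\begin{equation}\label{eq:flag}
h^+\one[\text{flag $j-1$ is up}]-h^-\one[\text{flag $j+1$ is up}],\qquad h^+\in[\alpha,3\alpha],\quad h^-\in[5\alpha,7\alpha],
\end{equation}
to the payoff of its owner, where $h^\pm$ may depend on the profile. This is because (P3) contributes $2\alpha$ and $6\alpha$, while the effect of (P4) on seats $0$ and $1$ is at most $\delta(D+D/2)\leq\alpha$.

Apply \eqref{eq:ratio} to each action with flag $j$ up and the same action with flag $j$ down, and sum the resulting bounds over actions. This gives
\begin{equation}\label{eq:odds}
\mu_j\alpha\,(N_{j-1}-7N_{j+1})-C\ \leq\ \log\frac{z_j}{1-z_j}\ \leq\ \mu_j\alpha\,(3N_{j-1}-5N_{j+1})+C .
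\end{equation}
No independence among the components of a player's action is needed here.

\begin{lemma}\label{lem:clock}
In every committee, $N_j\to\infty$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
We use \eqref{eq:levy} at each step. Suppose that $N_{j+1}$ is bounded. By the lower bound in \eqref{eq:odds}, $z_j$ stays away from zero, so $N_j$ grows at least linearly. Flag $j+2$ is preceded by $j+1$ and followed by $j$. The upper bound therefore shows that $z_{j+2}$ decays exponentially, and $N_{j+2}$ is bounded. The lower bound for flag $j+1$ now gives $z_{j+1}\to1$. This contradicts the boundedness of $N_{j+1}$.
\end{proof}

Let $F$ be the event that flag $0$ is up with a false report, and let $w$ be the probability that the guess $g_i$ is false.

\begin{lemma}\label{lem:truth}
In every committee,
\begin{equation}\label{eq:truth}
x(F)\leq Cz_0\exp(-\eta N_1)\qquad\text{and}\qquad w\leq C\exp(-\mu_1\beta N_0/2).
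\end{equation}
In particular $w\to0$. The probability of a false copy or a false announcement tends to zero exponentially.
\end{lemma}

\begin{proof}
The content of the report affects player $i$ only through (P4). By \eqref{eq:score}, replacing a false report with the true one gains a fixed positive amount if flag $1$ is up, and nothing otherwise. The first bound follows from \eqref{eq:ratio}. By Lemma~\ref{lem:clock} it implies $T(F)=o(T_0)$, and hence $N(F)=o(N_0)$.

The guess $g_i$ affects player $i+1$ only through (P5). Replacing a false guess with the true one gains $\beta$ if flag $0$ is up with the true report, loses at most $\beta$ on $F$, and has no effect otherwise. So \eqref{eq:ratio} gives $w\leq C\exp\big(-\mu_1\beta(N_0-2N(F))\big)$, and the second bound follows.

Once the guesses are true with probability tending to one, false copies and announcements are removed by repeated use of Lemma~\ref{lem:elim}. The details are in Appendix~\ref{app:AM}.
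\end{proof}

\section{Learning the desired outcome}\label{sec:learning}

So far the flags have been used enough to reveal the state. We now show that they nevertheless disappear, and that they cause only a finite amount of error.

\begin{theorem}\label{th:three}
Let $n\geq3$, let $f$ be any social choice function, and let $\varepsilon>0$. The mechanism of Section~\ref{sec:game}, whose side payments are balanced and bounded by $\varepsilon$, has the following properties at every state $\theta$ and from every interior initial condition.
\begin{itemize}
\item[(a)] Under the replicator dynamics, with any speeds $\lambda_i>0$, we have $x(t)\to m^*(\theta)$ and $\int_0^\infty e(t)\,dt<\infty$. In particular, the mechanism implements $f$.
\item[(b)] Under exponential weights, with any $\lambda_i\in(0,1]$, almost surely $x(t)\to m^*(\theta)$ and $G(m^t)=f(\theta)$ for all but finitely many $t$.
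\end{itemize}
\end{theorem}

\begin{proof}
Write $m^*=m^*(\theta)$. Let $B$ be the set of profiles that contain a false copy or a false announcement, or in which some committee has flag $0$ up and a false guess. Flag $0$ and the guess belong to different players, so in each committee the last event has probability $z_0w$. By Lemma~\ref{lem:truth}, \eqref{eq:levy} and \eqref{eq:sum}, the function $x(B)$ is summable. Let $P$ be the set of profiles in which some committee has at least two flags up.

\medskip
\noindent{\em Step 1: $x(P)$ is summable.}
Put $\Delta_i(m)=U_i(m)-U_i(m_i^*,m_{-i})$. Let $\nu(m)$ be the number of pairs of raised flags that lie in a common committee.

If $m\notin B$, then $m_i$ differs from $m_i^*$ only in its flags and possibly in a guess that does not affect the payoff of player $i$. Lower the flags of player $i$ one at a time and use \eqref{eq:flag}. A raised pair $(j,j+1)$ contributes a term in $[-7\alpha,-5\alpha]$ to the $\Delta$ of seat $j$ and a term in $[\alpha,3\alpha]$ to the $\Delta$ of seat $j+1$, and there are no other terms. Thus
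$$
\sum_i\Delta_i\leq-2\alpha\nu,\qquad\sum_i|\Delta_i|\leq10\alpha\nu,\qquad|\Delta_i|\leq30\alpha .
$$
Since $\alpha\leq1/300$, it follows that
\begin{equation}\label{eq:loss}
\sum_i\big(\Delta_i(m)+\Delta_i(m)^2\big)\leq-\alpha\,\nu(m)\qquad\text{for }m\notin B.
\end{equation}
Also, every $\Delta_i$ vanishes outside $B\cup P$.

Consider $V=-\sum_i\lambda_i^{-1}\log x_i(m_i^*)\geq0$. Under \eqref{eq:rep},
$$
\dot V=\sum_mx(m)\sum_i\Delta_i(m)\leq-\alpha\,x(P)+C\,x(B).
$$
Hence $V$ is bounded and $x(P)$ is summable.

Under \eqref{eq:ew},
$$
V(t+1)-V(t)=\sum_i\lambda_i^{-1}\log\sum_{m_i}x_i(m_i)\exp\big(\lambda_i\Delta_i(m_i,m_{-i}^t)\big).
$$
Let $\mathbb E_t$ denote expectation given the rounds before $t$. We use $\log v\leq v-1$, then $\exp(v)-1\leq v+v^2$ for $|v|\leq1$, and then \eqref{eq:loss} with $\lambda_i\leq1$. This yields
\begin{align*}
\mathbb E_tV(t+1)-V(t)&\leq\sum_mx(m)\sum_i\frac{\exp(\lambda_i\Delta_i(m))-1}{\lambda_i}\\
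&\leq-\alpha\,x(P)+C_0\,x(B),
\end{align*}
where $C_0$ is deterministic. The theorem of Robbins and Siegmund \cite{RS} states that if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\leq V_t-a_t+b_t$, then almost surely on the event $\sum b_t<\infty$ the sequence $V_t$ has a finite limit and $\sum a_t<\infty$. So, almost surely, $V$ is again bounded and $x(P)$ is summable.

\medskip
\noindent{\em Step 2: $x(t)\to m^*$.}
As $V$ is bounded, each $x_i(m_i^*)$ stays away from zero. Let $\rho=x_i(m_i)/x_i(m_i^*)$. Under \eqref{eq:rep},
$$
|\dot\rho|\leq\frac{\lambda_i}{x_i(m_i^*)}\sum_{m_{-i}}x(m_i,m_{-i})\,|\Delta_i(m_i,m_{-i})|\leq C\,x(B\cup P),
$$
so $\rho$ converges. Under \eqref{eq:ew} we have $|\rho(t+1)-\rho(t)|\leq C\xi_t$, where
$$
\xi_t=x_i(m_i)\,\one[(m_i,m^t_{-i})\in B\cup P].
$$
Since $\mathbb E_t\xi_t\leq x(B\cup P)$, the Robbins--Siegmund theorem applied to the partial sums shows that $\sum\xi_t<\infty$ almost surely. In both cases, therefore, $x(t)$ converges to some $\bar x$, and $\bar x(P)=0$ by Step 1.

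The three flags of a committee belong to different players, so at most one of their limits $\bar z_j$ is positive. Suppose that $\bar z_j>0$. Then $N_j$ grows linearly and $N_{j+2}=o(t)$. By \eqref{eq:odds}, $z_{j+1}\to1$, which is a contradiction. Thus all flags vanish, and Lemma~\ref{lem:truth} gives $\bar x=m^*$.

\medskip
\noindent{\em Step 3: the error is summable.}
A profile outside $B\cup P$ with no false report and no false guess has outcome exactly $f(\theta)$. It remains to show that $x(F)$ and $w$ are summable in each committee.

Since $z_j\to0$, the lower bound in \eqref{eq:odds} gives $N_{j-1}\leq7N_{j+1}+C$ for every $j$, that is,
\begin{equation}\label{eq:compare}
N_1\leq7N_0+C,\qquad N_2\leq7N_1+C,\qquad N_0\leq7N_2+C.
\end{equation}
Together with \eqref{eq:truth} and \eqref{eq:levy}, this gives $x(F)\leq Cz_0\exp(-\eta T_0)$, which is summable by \eqref{eq:sum}.

Next, by \eqref{eq:odds}, \eqref{eq:compare} and \eqref{eq:levy},
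$$
z_1\geq\eta\exp(-7\mu_1\alpha N_2)\geq\eta'\exp(-50\mu_1\alpha T_1)
$$
for some $\eta'>0$. The derivative, or the increment, of $\exp(50\mu_1\alpha T_1)$ is therefore bounded below by a positive constant, and so $\exp(50\mu_1\alpha T_1)\geq\eta t$. Also $N_0\geq T_1/8-C$, by \eqref{eq:compare} and \eqref{eq:levy}. Since $\beta=1600\alpha$, the bound \eqref{eq:truth} becomes
$$
w\leq C\exp(-100\mu_1\alpha T_1)\leq C\,t^{-2}.
$$
Hence $e$ is summable. Under \eqref{eq:ew} the number of rounds with a wrong outcome is then finite, by \eqref{eq:levy}.
\end{proof}

At the limit $m^*(\theta)$, raising a flag is a best reply that is not used. The next result shows that this feature cannot be avoided. Recall that a Nash equilibrium is {\em quasi-strict} if every pure best reply has positive probability.

Let $\ell_s$ be the lottery in $f(s)$. We say that a type $r\in\Theta_i$ {\em objects} to $s$ if
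$$
(r-s_i)\cdot(\ell-\ell_s)>0\quad\text{for some lottery }\ell .
$$
Condition \eqref{eq:maskin} holds if and only if no $\theta_i$ objects to $s$. Indeed, if $\theta_i$ does not object, then $u_i(y,\theta)-u_i(f(s),\theta)\leq u_i(y,s)-u_i(f(s),s)$ for all $y$. If $\theta_i$ objects by means of $\ell$, attach to $\ell$ the transfer that makes type $s_i$ indifferent between it and $f(s)$. This outcome violates \eqref{eq:maskin}.

\begin{lemma}\label{lem:qs}
If a mechanism implements $f$ and has a quasi-strict equilibrium at every state, then $f$ is Maskin monotonic.
\end{lemma}

\begin{proof}
Suppose that no $\theta_i$ objects to $s$, and let $\bar x$ be a quasi-strict equilibrium at state $s$. Every quasi-strict equilibrium is the limit of an interior solution of \eqref{eq:rep}, see Appendix~\ref{app:qs}. So the mean outcome of $\bar x$ is $f(s)$.

Let $\ell[m_i]$ be the mean lottery at $(m_i,\bar x_{-i})$. Passing from state $s$ to state $\theta$ adds $(\theta_i-s_i)\cdot\ell[m_i]$ to the payoff of $m_i$ against $\bar x_{-i}$. This amount is at most $(\theta_i-s_i)\cdot\ell_s$. Equality holds for every action used in $\bar x_i$, because the $\bar x_i$-average of the $\ell[m_i]$ is $\ell_s$. Hence $\bar x$ is also a quasi-strict equilibrium at $\theta$. It is then the limit of an interior solution at $\theta$, and its mean outcome is $f(\theta)$. Therefore $f(\theta)=f(s)$.
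\end{proof}

\begin{theorem}\label{th:two}
Let $n\geq2$, fix the speeds in \eqref{eq:rep}, and allow arbitrary transfers. The following are equivalent.
\begin{itemize}
\item[(i)] $f$ is Maskin monotonic.
\item[(ii)] Some mechanism implements $f$ and has, at every state, a non-empty open set of initial conditions from which $e(t)$ decays exponentially.
\item[(iii)] Some mechanism implements $f$ and has, at every state, at least one interior solution with $\int_0^\infty t\,e(t)\,dt<\infty$.
\end{itemize}
If $n=2$, they are also equivalent to
\begin{itemize}
\item[(iv)] Some mechanism implements $f$.
\end{itemize}
\end{theorem}

\begin{proof}
The mechanism of Appendix~\ref{app:mono} shows that (i) implies (ii). Clearly (ii) implies (iii) and (iv).

Assume (iii), and take such a solution at a state $\theta$. Subtract $u_i(f(\theta),\theta)$ from the payoffs of each player $i$, which does not change \eqref{eq:rep}. The payoffs now vanish wherever $G(m)=f(\theta)$, and so $|\dot x|\leq Ce(t)$. It follows that $x(t)$ has a limit $\bar x$ and that
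$$
\int_0^\infty|x(t)-\bar x|\,dt\leq C\int_0^\infty t\,e(t)\,dt<\infty .
$$
Integrating \eqref{eq:rep} then gives
$$
\log x_i(m_i,t)=\lambda_i\big[U_i(m_i,\bar x_{-i})-U_i(\bar x)\big]\,t+O(1).
$$
The bracket must be zero if $\bar x_i(m_i)>0$, and negative if $\bar x_i(m_i)=0$. So $\bar x$ is a quasi-strict equilibrium, and (i) follows from Lemma~\ref{lem:qs}.

Finally, Norde \cite{Norde} proved that every finite two-player game has a quasi-strict equilibrium. For $n=2$, Lemma~\ref{lem:qs} therefore shows that (iv) implies (i).
\end{proof}

Together the theorems describe the cost of violating monotonicity when $n\geq3$. The error can always be made integrable. But if $f$ is not monotonic, then every mechanism that implements it has a state at which $\int t\,e(t)\,dt$ diverges along every interior solution.

\subsection{Two applications}

\paragraph{Battle of the Sexes:}
In Table~\ref{tb:values}, passing from the low state to the high state only raises the value of the Opera to player 2. The Opera is already chosen, so no type objects to the low state. Yet the fair payment changes from $4$ to $6$, and the fair rule is not Maskin monotonic. By Theorem~\ref{th:two}, no finite mechanism played by the couple implements it, however large its fines.

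Now add a player 3 with the single type $0$, to whom $f$ assigns no transfer. By Theorem~\ref{th:three}, there is a game in which all interior solutions lead to the Opera and to the payment that is fair in the true state. Player 3 never pays or receives more than $\varepsilon$, and in the limit pays and receives nothing.

\paragraph{Sale of an object:}
Suppose that each of $n\geq3$ buyers has finitely many possible values for an object. Let $f$ give the object to a buyer with the highest value, at a price equal to that value. If the buyers must take part and learn by \eqref{eq:ew} with $\lambda_i\leq1$, then one fixed finite auction almost surely collects the entire surplus in all but finitely many rounds. Braverman {\em et al.} \cite{BMSW} extract nearly the entire surplus from a learning buyer in a different model, where values are redrawn in each round and the seller changes the rules over time.

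\section{Concluding remarks}\label{sec:end}

In \cite{Castro} an unused action selects an outcome by destroying the rival equilibrium. Here the rival conventions all remain equilibria, and the same unused actions select a different convention in each state. The selection comes from the slow rate at which the new actions disappear. Two players cannot get beyond Maskin monotonicity in this way, because their game always has a quasi-strict equilibrium, near which the unused actions disappear exponentially fast.

The results have limits. The false conventions are rest points, so the time to convergence in Theorem~\ref{th:three} is not uniform over initial conditions, and we do not claim Lyapunov stability. The proof uses that a lone flag is free and that no action is ever completely abandoned. It does not cover costly messages, mutation or finite populations. The mechanism is also large when $\varepsilon$ is small. Theorem~\ref{th:two} concerns replicator dynamics only.

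Two questions remain open. The first is for which exponents $0<q<1$ one can achieve $\int t^qe(t)\,dt<\infty$ for every $f$. The second is which social choice functions can be learnt when transfers are not available.

\appendix

\section{Copies and announcements}\label{app:AM}

We complete the proof of Lemma~\ref{lem:truth}, following the argument of Abreu and Matsushima \cite{AM92,AM94}. We know that the probability of a false guess tends to zero.

\paragraph{Copies:}
Suppose that $g_i$ is true. If player $i+2$ replaces a false copy with the true one, they save $\beta$ under (P1). Their net payment under (P2) always lies in $[-2\gamma,2\gamma]$, and nothing else in their payoff changes. Since $4\gamma<\beta$, Lemma~\ref{lem:elim} shows that false copies vanish exponentially.

\paragraph{Announcements:}
Assume by induction that false announcements in positions before $k$ vanish exponentially. It suffices to consider an action $m_i$ with a true copy, true announcements before position $k$, and a false announcement in position $k$. Let $m_i'$ be the same action with position $k$ corrected.

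With probability tending to one, all opponents have true copies and true announcements before position $k$. Against such a profile, deviant means false, and the correction saves one fine of $\gamma/K$. There are two cases.
\begin{itemize}
\item No opponent is false in position $k$. Then $s^k=\theta$ under both actions. With $m_i$ the player pays the fine $\gamma$ and nobody else does. With $m_i'$ the player pays it at most once and may receive a share of it from others.
\item Some opponent is false in position $k$. Then $k$ is the first deviant position under both actions. The correction saves the fine $\gamma$ and leaves the fines of the others unchanged. It may change $s^k$, which alters the player's utility by at most $D/K<\gamma$.
\end{itemize}
The payments in (P1) and (P3)--(P5) do not depend on announcements. So $m_i'$ is strictly better in both cases, and Lemma~\ref{lem:elim} completes the induction.

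\section{The Jacobian at a quasi-strict equilibrium}\label{app:qs}

We show that a quasi-strict equilibrium $\bar x$ is the limit of an interior solution of \eqref{eq:rep}. The argument by transversal eigenvalues is standard (see \cite{HS}).

If $\bar x$ is interior, take the constant solution. Otherwise, regard \eqref{eq:rep} as a polynomial vector field on the affine hull of the state space, with Jacobian $J$ at $\bar x$. Let $\pi$ send a tangent vector to its coordinates at the unused actions. The map $\pi$ is onto, and $\pi J=\Lambda\pi$, where $\Lambda$ is diagonal with entries
$$
\lambda_i\big[U_i(m_i,\bar x_{-i})-U_i(\bar x)\big]<0 .
$$
Hence $\pi$ vanishes on the generalized eigenspaces of $J$ whose eigenvalues have nonnegative real part. Its restriction to the stable subspace $E^s$ is therefore still onto. Choose $v\in E^s$ such that all coordinates of $\pi v$ are positive.

The stable manifold theorem, which does not require hyperbolicity, gives a $C^1$ manifold through $\bar x$, tangent to $E^s$, whose points converge to $\bar x$. It contains points $\bar x+\sigma v+o(\sigma)$, and these are interior for small $\sigma>0$.

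\section{A mechanism for monotonic functions}\label{app:mono}

Let $n\geq2$ and let $f$ be Maskin monotonic. We prove part (ii) of Theorem~\ref{th:two}. The menus, and the lottery triggered by a disagreement, are adapted from \cite{CKSX22}; see also \cite{BCS}.

Extend $f$ to $\prod_i\Theta_i$ by setting $f(s)=(\bar\ell,0)$ for $s\notin\Theta$, and define objections as before. If $s\notin\Theta$ and $\theta\in\Theta$, then some $\theta_i-s_i$ is non-zero. Its coordinates sum to zero, so one of them is positive and $\theta_i$ objects to $s$. Together with monotonicity, this shows that for $\theta\in\Theta$ and $s\in\prod_i\Theta_i$,
\begin{equation}\label{eq:noobj}
\text{if no $\theta_i$ objects to $s$, then $f(s)=f(\theta)$.}
\end{equation}

\paragraph{Menus:}
Fix $i$ and $s$. For each type $r\in\Theta_i$ that objects to $s$, choose a lottery $\ell^r$ with $(r-s_i)\cdot(\ell^r-\ell_s)>\zeta$, where $\zeta>0$ is a small common constant. Complete it to an outcome $y^r$ that type $s_i$ values exactly $\zeta$ below $f(s)$. Then $r$ strictly prefers $y^r$ to $f(s)$, and a type that does not object strictly prefers $f(s)$ to every $y^r$.

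Put $y_i(s,r)=f(s)$ if $r$ does not object. Otherwise let $y_i(s,r)$ be a best outcome for $r$ among the $y^{r'}$. Every type $\theta_i$ weakly prefers $y_i(s,\theta_i)$ to $y_i(s,r)$, and does so strictly if exactly one of $r$ and $\theta_i$ objects to $s$.

\paragraph{The mechanism:}
Player $i$ chooses a report $r_i\in\Theta_i$, a copy $c_i\in\Theta_i$, and a guess $g_{i-1}\in\Theta_{i-1}$. Write $g=(g_1,\dots,g_n)$. If $c_i=g_i$, let $o_i=y_i(g,r_i)$. Otherwise let $o_i$ be the lottery $\ell(r_i)$ with a payment $p(r_i)$ by player $i$. The outcome is $\frac1n\sum_io_i$, with further payments: for each $i$,
\begin{itemize}
\item player $i$ pays $H\,\one[c_i\neq g_i]$;
\item player $i+1$ pays $H\big(\one[g_i\neq r_i]-\one[c_i\neq r_i]\big)$.
\end{itemize}
Here $H>D'\max_i|\Theta_i|$, where $D'>0$ bounds, for every player and state, the utility difference between any two values of $\frac1n\sum_io_i$.

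The report $r_i$ affects player $i$ only through $o_i$. So replacing a false report with the true one never hurts. It helps strictly if $c_i\neq g_i$, or if exactly one of $r_i$ and $\theta_i$ objects to $g$.

\paragraph{Global convergence:}
Fix a state $\theta$ and an interior solution. We claim that for each $i$ there is an $s_i\in\Theta_i$ such that $x(g_i\neq s_i)$ is integrable.

Suppose not. Then, whatever copy an action of player $i$ contains, the guess $g_i$ differs from it with non-integrable probability. By \eqref{eq:ratio}, all actions of player $i$ with a false report vanish. Since $H>D'$, Lemma~\ref{lem:elim} then makes $x(g_i\neq\theta_i)$ decay exponentially. So $s_i=\theta_i$ has the required property after all, and the claim holds.

Solutions are Lipschitz in time, so the claim gives $x(g\neq s)\to0$, where $s=(s_1,\dots,s_n)$. By Lemma~\ref{lem:elim}, $x(c_i\neq s_i)\to0$. The same lemma removes every action with $c_i=s_i$ and $g_{i-1}=s_{i-1}$ for which exactly one of $r_i$ and $\theta_i$ objects to $s$. Thus, with probability tending to one, $c=g=s$ and each $r_i$ objects to $s$ if and only if $\theta_i$ does.

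Suppose that some $\theta_i$ objects to $s$. The type $s_i$ does not, so $x(r_i=s_i)\to0$. Against any profile with $r_i\neq s_i$, player $i+1$ saves $H/|\Theta_i|>D'$ by replacing the guess $s_i$ with a uniformly random guess. Lemma~\ref{lem:elim} gives $x(g_i=s_i)\to0$, which is a contradiction.

So no $\theta_i$ objects to $s$, and $f(s)=f(\theta)$ by \eqref{eq:noobj}. With probability tending to one, every $o_i$ equals $f(\theta)$ and the further payments are zero. Hence $e(t)\to0$, and the mechanism implements $f$.

\paragraph{Exponential convergence:}
Let $m_i^\circ$ be the action whose three components are true. Call an action {\em harmless} if its copy and guess are true and its report does not object to $\theta$. Every profile of harmless actions has outcome $f(\theta)$, and a harmless action never earns more than $m_i^\circ$. Against $m_{-i}^\circ$, every other action earns strictly less than $m_i^\circ$: it either incurs a payment of at least $H$ or selects a strictly worse item from the menu.

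For small $\sigma>0$ this strict inequality holds with a uniform gap on the region where $x_i(m_i^\circ)>1-\sigma$ for all $i$. There each $m_i^\circ$ is a best reply, so $x_i(m_i^\circ)$ does not decrease and the region is forward invariant. By \eqref{eq:ratio}, the actions that are not harmless vanish exponentially, and so does $e(t)$.

\end{document}
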